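# Differential Privacy under Repeated Queries: on the trade-off between Adaptivity and Information Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvim, Andrés, Chatzikokolakis, Degano and Palamidessi determined how much one differentially private mechanism can leak about an entire database. We study the same question for many queries, each with a small privacy parameter, asked in $r$ rounds with total budgets $t_1,\dots,t_r$. The optimal composition theorem for differential privacy does not depend on the rounds. We show that leakage does. For large databases whose records take $v$ values, the largest min-entropy leakage per individual is
$$\mathbb E\min\{\ln v,\ t_1\xi_1+\dots+t_r\xi_r\},$$
where the $\xi_i$ are independent standard exponential variables. The error is $o(\ln v)$ as the queries become small and $v$ grows, uniformly in the rounds and budgets. We also prove a composition theorem for correlated data. If the prior has total correlation $c$ per individual and the total budget is $t$, the Shannon leakage per individual is $O(\sum\epsilon_j^2+c^{1/(r+1)}t^{r/(r+1)})$. The exponent of $c$ is optimal already for one-bit records, and for long records we find the exact trade-off. Finally, we bound the utility for every gain function with values in $[0,1]$, and show that this bound is asymptotically tight.

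## 1 Introduction

A statistical database is rarely queried only once. Its curator divides a privacy budget among many queries, and the users choose later queries after seeing earlier answers. What matters is therefore the information disclosed by the whole interaction.

*Differential privacy.* For the protection of one individual, this situation is well understood. The composition of $k$ mechanisms that are $\epsilon$-differentially private is $k\epsilon$-differentially private. Except with small probability, its privacy loss is only of order $k\epsilon^2+\sqrt k\,\epsilon$ [12]. The exact worst case is attained by repeating one fixed mechanism [13], so adaptivity is of no help to the attacker.

*Quantitative information flow.* One can also ask how much is learned about the database as a whole. For $u$ individuals and $v$ possible values, Alvim et al. [2] proved that the min-entropy leakage of an $\epsilon$-differentially private mechanism is at most
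$$B(u,v,\epsilon)=u\ln\frac{ve^\epsilon}{v-1+e^\epsilon},$$
and that this value is attained. For an interaction of total budget $t$, this gives about $\min\{\ln v,t\}$ per individual. But the extremal mechanism spends its budget in one step, so it does not show what small queries can do.

For Shannon leakage, the known bounds per individual are $O(k\epsilon^2)$ for independent records and $k\epsilon$ for arbitrary priors [7, 15]. These are far apart, and independence is a strong assumption about the attacker's side information [14]. For the analogous bound on max-information, Rogers et al. [16] showed that a short piece of side information can destroy the guarantee of approximate differential privacy.

*Goal of the paper.* We want to determine how leakage accumulates over many small queries, and how it depends on correlations in the prior. Both answers turn out to be governed by the number of rounds, through one explicit function.

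*Contribution.*

- We determine the worst-case min-entropy leakage of a composition, asymptotically for small queries and long records, for every division of the budget into rounds.
- We prove a non-asymptotic composition theorem for Shannon leakage under arbitrary priors. It does not depend on the alphabet, recovers the quadratic bound for independent records, and is asymptotically exact.
- We prove a hierarchy of rounds for every alphabet. With small queries, recovering a database of redundancy $c$ per record in $r$ rounds takes budget $c^{-1/r}$, up to logarithmic factors. With unrestricted adaptivity, budget $O(\ln^2(1/c))$ suffices.
- We give an asymptotically tight bound on utility for general gain functions.

*Plan of the paper.* Sections 2 and 3 fix the definitions and the model. Section 4 treats leakage and Section 5 treats utility. Section 6 compares the results with earlier work, and Section 7 lists what remains open. All proofs are given in the appendix.

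## 2 Background

All alphabets are finite, logarithms are natural, and $x_+=\max\{x,0\}$.

### 2.1 Differential privacy

Let $\mathit{Val}$ be a set of $v\ge2$ values. A database of $u$ individuals is an element of $\mathcal X=\mathit{Val}^u$. We write $\mathit{dist}$ for the Hamming distance, and call two databases adjacent if they are at distance one.

**Definition 1** ([11]). A channel $\mathcal K$ is *$\epsilon$-differentially private* if $\mathcal K(z|x)\le e^\epsilon\mathcal K(z|x')$ for every output $z$ and all adjacent $x,x'$.

### 2.2 Information theory and interpretation in terms of attacks

The *min-entropy leakage* [18] compares the chances of guessing $X$ in one attempt after and before seeing $Z$:
$$I_\infty(X;Z)=\ln\frac{\sum_z\max_xp(x,z)}{\max_xp(x)}.$$
For a given channel it is largest at the uniform prior [6]. The *Shannon leakage* is the mutual information $I(X;Z)$.

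We measure dependence among the records by the *total correlation* $\mathit{TC}(X)=\sum_aH(X_a)-H(X)$. It is the Kullback–Leibler divergence of the prior from the product of its marginals.

## 3 A model of repeated queries

A *schedule* is a family of numbers $\epsilon_{ij}>0$, where $i=1,\dots,r$ indexes the rounds and $j$ the queries within a round. We let $k$ be the total number of queries and put
$$t_i=\sum_j\epsilon_{ij},\qquad t=\sum_it_i,\qquad \epsilon=\max_{i,j}\epsilon_{ij},\qquad \rho=\sum_{i,j}\epsilon_{ij}^2\le\epsilon t .$$

**Definition 2.** A *session* with this schedule is a channel of the form
$$\mathcal K(z|x)=\prod_{i,j}\mathcal K_{ij}(z_{ij}\mid x,z_{<i}).$$
Here $z_{<i}$ lists the answers of the rounds before round $i$, and $\mathcal K_{ij}$ is $\epsilon_{ij}$-differentially private for every value of $z_{<i}$.

The case $r=1$ describes independent releases, and $r=k$ describes full adaptivity. We write $X$ for the database and $Z$ for the list of all answers. A session *exposes* a set $C\subseteq\mathcal X$ if some function of $Z$ equals the input with probability at least $1-2k/u$, for every input in $C$. The schedule is kept fixed when $u$ grows, so this probability tends to one.

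**Definition 3.** Let $\xi_1,\dots,\xi_r$ be independent exponential variables of mean one. The *effective budget* and the *leakage function* of the schedule are
$$S=\sum_{i=1}^rt_i\xi_i,\qquad \Lambda(\kappa)=\mathbb E\min\{\kappa,S\}.$$

Since $\mathbb ES=t$, we have $\Lambda(\kappa)\le\min\{\kappa,t\}$. The difference is at most $(\sum_it_i^2)^{1/2}$, so it disappears when the budget is spread thinly over many rounds.

## 4 Leakage

Our first bound holds for all $u$ and $v$.

**Theorem 1.** *Let $\epsilon\le\alpha<1$. For every session and every prior,*
$$I_\infty(X;Z)\le u\left(\Lambda(\ln v)+3\alpha\ln v+\rho/\alpha^3\right).$$

With $\alpha=\epsilon^{1/4}$, the last two terms add up to at most $\epsilon^{1/4}(3\ln v+t)$. They vanish when the budgets of the rounds are fixed and the queries become small. The main term can be reached, and in the strong sense of exact recovery.

**Theorem 2.** *Fix a schedule and $0<\kappa\le\ln v$. There is a set $\mathit{Val}_0\subseteq\mathit{Val}$ with $\ln|\mathit{Val}_0|\le\kappa$ such that, for all large $u$, some session exposes a set $C\subseteq\mathit{Val}_0^u$ with*
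$$\ln|C|\ge u\left(\Lambda(\kappa)-2\kappa^{2/3}\right).$$

**Corollary 1.** *Let $L_u$ be the supremum of $I_\infty(X;Z)/u$ over all priors and all sessions with a given schedule. Then*
$$\Lambda(\ln v)-2(\ln v)^{2/3}\ \le\ \liminf_{u\to\infty} L_u\ \le\ \sup_uL_u\ \le\ \Lambda(\ln v)+4\epsilon^{1/8}\ln v .$$

For one round, $\Lambda(\ln v)=t(1-v^{-1/t})$. In general $\Lambda$ is symmetric and concave in $(t_1,\dots,t_r)$. So, to this accuracy, the order of the rounds is irrelevant and the attacker does best to split the budget evenly.

*Example 1.* Let the records be long and let $t=\ln v$. By [2], one mechanism with this budget can leak almost all of the $u\ln v$ nats in the database. Small queries in $r$ equal rounds can leak the fraction $1-r^re^{-r}/r!$, and asymptotically no more.

| rounds | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| fraction leaked | 0.632 | 0.729 | 0.776 | 0.875 | 0.960 |

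The attack behind Theorem 2 cuts each record into digits. The digits in a given position, taken over all individuals, form a *layer*. A known hash of a layer places that layer in an error-correcting code. The more errors the code tolerates, the more further hash bits a private query can reveal. These bits improve the code, but the improvement can be used only in the next round. A single query can serve many layers that tolerate different numbers of errors, and the best allocation produces the exponential distribution.

For the upper bound, we repeatedly erase a random fraction of the records and redraw them from their conditional distribution. If the prior has little redundancy at that erasure rate, this process forgets the answers of a round quickly. On the other hand, it barely affects our ability to predict the answer to any one small query. Comparing the two rates limits what the round can have revealed.

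### 4.1 Measuring the leakage under a correlated prior

We now fix the prior and ask how leakage depends on its distance from independence.

**Theorem 3.** *For any prior and any session, let $c=\mathit{TC}(X)/u$ and $\ell=I(X;Z)/u$. If $\epsilon\le\alpha<1$, then*
$$\mathbb E\left((1-\alpha)^3(c+\ell)-\rho/\alpha^3-S\right)_+\le c. \tag{1}$$
*In particular, if $\epsilon\le1/2$, then*
$$\ell\le64\rho+13\,c^{1/(r+1)}\,t^{r/(r+1)}. \tag{2}$$

For $c=0$, (2) is the known quadratic bound, up to the constant. For one round, correlation costs an additional $O(\sqrt{ct})$. Each further round takes a higher root of $c$.

As the queries become small, (1) becomes $\ell\le\Lambda(c+\ell)$. For long records this is the exact trade-off.

**Proposition 1.** *Fix $c,t_1,\dots,t_r>0$ and let $\ell^*$ be the unique positive solution of $\ell=\Lambda(c+\ell)$. For every $\delta>0$ there are $M_0,\epsilon_0>0$ with the following property. Let $M\ge M_0$ and $\ln v\ge M(c+\ell^*)$, and take any schedule with round budgets $Mt_1,\dots,Mt_r$ and with $\epsilon\le\epsilon_0$. For all large $u$, the supremum of $I(X;Z)/(Mu)$, over sessions and over priors with $\mathit{TC}(X)\le Mcu$, is within $\delta$ of $\ell^*$.*

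As $c\to0$ we have $\ell^*\sim\big((r+1)!\,c\,t_1\cdots t_r\big)^{1/(r+1)}$. Thus a small amount of side information can be turned into a much larger amount of leakage.

### 4.2 A hierarchy of rounds

The effect of adaptivity does not require long records. Say that a schedule *succeeds at redundancy $c$* if, for all large $u$, one of its sessions exposes a set of at least $v^ue^{-cu}$ databases.

**Theorem 4.** *Let $v\ge2$, $0<c\le\frac12\ln v$ and $b=\ln(3v/c)$.*

1. *If a schedule with $\epsilon\le1/2$ and $\rho\le(\ln v)/256$ succeeds at redundancy $c$, then $t\ge\big(\frac{\ln v}{52}\big)^{1+1/r}c^{-1/r}$.*
2. *Every schedule with $t_i\ge b\,(3b/c)^{1/r}$ for all $i$ succeeds at redundancy $c$, however small its queries are.*

The conditions on $\epsilon$ and $\rho$ in the first part hold whenever a given budget is divided finely enough. Hence, for fixed $v$ and $r$, the least budget is $c^{-1/r}$ up to powers of $\ln(1/c)$. This also shows that the exponent of $c$ in (2) cannot be increased, even for $v=2$.

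Taking $r=\lceil\ln(3b/c)\rceil$ in the second part gives $t=O(\ln^2(1/c))$ for fixed $v$. One round needs $t=\Omega(1/c)$.

## 5 Utility

Let $g(y,x)\in[0,1]$ be the gain of a user who makes the guess $y$ when the database is $x$ [3]. The binary gain for a query $f$, studied in [2], is the case $g(y,x)=\mathbf 1[y=f(x)]$. Under a prior $Q$, the utilities before and after the session are
$$\mathcal U_0=\max_y\sum_xQ(x)g(y,x),\qquad \mathcal U=\sum_z\max_y\sum_xQ(x)\mathcal K(z|x)g(y,x).$$

### 5.1 A bound on the utility

**Theorem 5.** *Suppose that the records are independent under $Q$ and that $\mathcal U_0=e^{-\kappa u}$. If $\epsilon\le\alpha<1$, then every session satisfies*
$$\mathcal U\le\exp\left(-u\,\mathbb E\left((1-\alpha)^3\kappa-\rho/\alpha^3-S\right)_+\right).$$

The theorem needs no symmetry of the query, and the mechanisms need not be oblivious. Basic composition gives only $\mathcal U\le e^{-u(\kappa-t)_+}$, which says nothing once $t\ge\kappa$. By Theorem 5, for $\kappa>0$ the utility remains exponentially small for *any* fixed budget and number of rounds, provided that the queries are small enough.

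### 5.2 Constructing an asymptotically optimal session

For small queries, the exponent in Theorem 5 tends to $\mathbb E(\kappa-S)_+$. The sessions of Theorem 2 attain it up to $o(\kappa)$.

**Proposition 2.** *Fix a schedule and $0<\kappa\le\ln v$. For all large $u$ there are a product prior, a gain function with $\mathcal U_0=e^{-\kappa u}$, and a session such that*
$$\mathcal U\ge(1-2k/u)\exp\left(-u\left(\mathbb E(\kappa-S)_++2\kappa^{2/3}\right)\right).$$

## 6 Related work

Barthe and Köpf [5] and Alvim et al. [2] began the study of the min-entropy leakage of an entire database under differential privacy. The latter paper also asked for bounds for general gain functions. Its bound can be applied to a session, either as $B(u,v,t)$ or as $\sum B(u,v,\epsilon_{ij})$. Neither form depends on the rounds.

McGregor et al. [15] proved linear and quadratic bounds on Shannon leakage. Bun and Steinke [7] proved a quadratic bound for independent records under concentrated differential privacy, which covers adaptive compositions. Dwork et al. [10] bounded max-information, by $tu$ for all priors and by $t^2u/2+t\sqrt{u\ln(2/\beta)/2}$, with slack $\beta$, for i.i.d. records. These bounds either need independence or do not benefit from the smallness of the queries in our regime of large $u$. We know of no earlier composition bound in terms of total correlation and rounds.

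The closest precedents of our attack are due to De [8] and Rogers et al. [16]. De used a prior supported on a code to show that approximate differential privacy permits almost complete leakage. Rogers et al. let a short first message place the database in a code, which an approximately private mechanism then decodes. We take that idea from them. Our additions are its iteration with purely private steps, the allocation over layers, and the matching upper bound. Layers with different error tolerances also appear in priority encoding transmission [1].

Dong, Durfee and Rogers [9] found a gap between adaptive and non-adaptive composition for exponential mechanisms. It concerns the privacy parameters of one individual, for which general differentially private mechanisms have no such gap [13].

Two of our tools are standard. The erasure profile in the appendix is an integrated form of the EXIT function of coding theory [4]. Bounding the bias of a concentrated quantity by mutual information is the method of Russo and Zou [17].

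## 7 Conclusion and future work

For the leakage of a whole database, a round of small queries with total budget $t_i$ behaves like a random budget, exponentially distributed with mean $t_i$. Different rounds contribute independently. This one rule gives the worst-case min-entropy leakage, the Shannon leakage under correlation, and the best exponent of utility.

Our upper and lower bounds meet in the limit of small queries and long records. For a fixed alphabet we determine the necessary budget only up to logarithmic factors, and we have not optimized the constants. It remains open to find the exact values for a fixed alphabet, and to treat approximate differential privacy and adaptively chosen schedules.

## Appendix

### Notation

An *$s$-set* is a random set $A$ that contains each individual independently with probability $s$, drawn independently of the variables already defined. We write $X_A$ and $X_{-A}$ for the records inside and outside $A$, and $V_s=(A,X_{-A})$. The database $x[A]$ is obtained from $x$ by overwriting the records in $A$ with one fixed value.

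Fix a product distribution $Q=\prod_a Q_a$ whose support contains that of $X$. Under a joint distribution $P$, the *profile* of $X$ given a variable $W$ is
$$F_W(s)=\mathbb E\ln\frac{P(X_A\mid X_{-A},W)}{Q(X_A)},\qquad A\text{ an }s\text{-set}.$$
We write $F$ when there is no $W$.

In Lemmas 1–4, the conditional distribution of $Z$ need not be the channel $\mathcal K$. Its *deviation* from $\mathcal K$ is
$$\Delta=\mathbb E\ln\frac{P(Z|X)}{\mathcal K(Z|X)}\ge0,$$
which we assume finite. We discard impossible outputs, so that all entries of a differentially private channel are positive.

We use the Donsker–Varadhan inequality $\mathbb E_\nu\psi\le D(\nu\|\mu)+\ln\mathbb E_\mu e^\psi$.

### Proofs

#### Leakage

Suppose that $Y-X-Z$ is a Markov chain, and that $\mathcal R(z|y)>0$ satisfies $\sum_z\mathcal R(z|y)\le1$. Since $H(Z|Y)\le-\mathbb E\ln\mathcal R(Z|Y)$,
$$I(X;Z|Y)\le\Delta+\mathbb E\ln\frac{\mathcal K(Z|X)}{\mathcal R(Z|Y)}. \tag{3}$$
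If $\mathcal K$ is $t$-differentially private on $u$ individuals, the choice $Y=V_s$ and $\mathcal R=\mathcal K(\cdot|X[A])$ gives
$$I(X;Z|V_s)\le\Delta+tsu. \tag{4}$$

**Lemma 1.** *The profile $F_W$ is a polynomial, nondecreasing and concave on $[0,1]$, and $F_{W,Z}(s)=F_W(s)+I(X;Z|V_s,W)$.*

*Proof.* We have $F_W(s)=\mathbb Ef(A)$, where
$$f(A)=H(X_{-A}|W)-H(X|W)-\sum_{a\in A}\mathbb E\ln Q_a(X_a).$$
The first differences of $f$ are conditional divergences, so they are nonnegative. Its second differences are nonpositive, by submodularity of entropy. The first and second derivatives of $\mathbb Ef(A)$ in $s$ are sums of expectations of these differences. The last identity follows from the definition. ∎

The next lemma is the main step. It says that, after one round, the profile cannot rise far above a secant of the old profile.

**Lemma 2.** *Consider databases of $n$ individuals. Let $\mathcal K(z|x)=\prod_j\mathcal K_j(z_j|x)$, where $\mathcal K_j$ is $\epsilon_j$-differentially private and $\epsilon_j\le\alpha<1$. Put $t=\sum\epsilon_j$ and $\rho=\sum\epsilon_j^2$. Let $0<s\le1$ and $0\le\sigma\le(1-\alpha)s$, and set*
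$$\bar F=F(\sigma)+(1-\sigma)\frac{F(s)-F(\sigma)}{s-\sigma}.$$
*Then, for every joint distribution of $(X,Z)$,*
$$F_Z(1)\le\bar F+(1-\alpha)^{-2}\left(\Delta+tsn+\rho n/\alpha^3\right).$$

*Proof.* Put $X^{(0)}=X$. For $p\ge1$, draw a fresh $s$-set $A_p$ and let $V^{(p)}=(A_p,X^{(p-1)}_{-A_p})$. Then draw $X^{(p)}$ from the conditional distribution of $X$ given $V_s=V^{(p)}$, without using $Z$. This gives a Markov chain
$$Z-X^{(0)}-V^{(1)}-X^{(1)}-V^{(2)}-\cdots.$$
Both $(X^{(p-1)},V^{(p)})$ and $(X^{(p)},V^{(p)})$ are distributed as $(X,V_s)$. In particular, $A_p$ is independent of $X^{(p)}$.

Let $\omega=(s-\sigma)/(1-\sigma)\in[\alpha s,1]$ and $m=\lceil\ln(1/\alpha)/(\alpha s)\rceil$. Then
$$(1-\omega)^m\le\alpha,\qquad ms\le\alpha^{-1}\ln(1/\alpha)+1\le\alpha^{-2}.$$

*Step 1: the chain forgets $Z$.* Let $F_p$ be the profile of $X^{(p)}$ given $Z$, and let $f_p=F_p(1)=F(1)+I(X^{(p)};Z)$. Lemma 1 and data processing give $F_p(\sigma)\ge F(\sigma)$ and
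$$F_p(s)=F(s)+I(X^{(p)};Z)-I(V^{(p+1)};Z)\le F(s)+f_p-f_{p+1}.$$
By concavity, $F_p(s)\ge(1-\omega)F_p(\sigma)+\omega f_p$. By the definition of $\bar F$, we have $F(s)=(1-\omega)F(\sigma)+\omega\bar F$. Together these yield
$$f_{p+1}-\bar F\le(1-\omega)(f_p-\bar F).$$
If $f_0\le\bar F$, the lemma holds. Otherwise $f_m-\bar F\le\alpha(f_0-\bar F)$, and so
$$(1-\alpha)(F_Z(1)-\bar F)\le f_0-f_m=I(X;Z|X^{(m)}). \tag{5}$$

*Step 2: each answer remains predictable.* Define $\varphi_j(z,x)=\mathbb E_A\ln\mathcal K_j(z|x[A])$, where $A$ is an $s$-set. By Jensen's inequality, $\sum_ze^{\varphi_j(z,x)}\le1$. Put
$$T_j=\mathbb E\left[\ln\mathcal K_j(Z_j|X)-\varphi_j(Z_j,X^{(m)})\right],\qquad J_j=I(X;Z_j|X^{(m)}).$$
Let $\Delta_j$ be the deviation of $Z_j$ from $\mathcal K_j$. Subadditivity of $H(Z|X)$ gives $\sum_j\Delta_j\le\Delta$. Applying (3) to each answer, and then to all of them, we get
$$J_j\le\Delta_j+T_j,\qquad I(X;Z|X^{(m)})\le\Delta+\sum_jT_j. \tag{6}$$

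To bound $T_j$, fix $z$ and $x$ and let $\psi(A)=\ln\mathcal K_j(z|x[A])-\varphi_j(z,x)$. Reveal the membership indicators of $A$ one at a time. Each martingale increment of $\psi$ has the form $a(\chi-s)$, where $\chi$ is Bernoulli with mean $s$, and $a$ is determined by the past and satisfies $|a|\le\epsilon_j$. Since $|a/\alpha|\le1$,
$$\mathbb Ee^{a(\chi-s)/\alpha}\le\exp\big(s(e^{a/\alpha}-1-a/\alpha)\big)\le\exp(s\epsilon_j^2/\alpha^2).$$
Therefore $\ln\mathbb Ee^{\psi(A)/\alpha}\le ns\epsilon_j^2/\alpha^2$.

The set $A_p$ is independent of $(Z_j,X^{(p-1)})$, and $X^{(p-1)}[A_p]=X^{(p)}[A_p]$. Hence
$$\mathbb E\varphi_j(Z_j,X^{(p-1)})=\mathbb E\ln\mathcal K_j(Z_j|X^{(p)}[A_p]).$$
Apply the Donsker–Varadhan inequality to $\psi/\alpha$ and the distribution of $A_p$ given $(Z_j,X^{(p)})$. After averaging, we obtain
$$\mathbb E\varphi_j(Z_j,X^{(p-1)})-\mathbb E\varphi_j(Z_j,X^{(p)})\le\alpha I(A_p;Z_j,X^{(p)})+ns\epsilon_j^2/\alpha .$$
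As $A_p$ is independent of $X^{(p)}$,
$$I(A_p;Z_j,X^{(p)})=I(V^{(p)};Z_j|X^{(p)})\le I(X^{(p-1)};Z_j)-I(X^{(p)};Z_j).$$
Over $p=1,\dots,m$ the right side sums to $J_j$. Differential privacy also gives $\ln\mathcal K_j(z|x)-\varphi_j(z,x)\le\epsilon_jsn$. Thus
$$T_j\le\epsilon_jsn+\alpha J_j+n\epsilon_j^2/\alpha^3.$$

By the first inequality in (6), $(1-\alpha)\sum_jT_j\le tsn+\alpha\Delta+\rho n/\alpha^3$. By the second,
$$(1-\alpha)I(X;Z|X^{(m)})\le\Delta+tsn+\rho n/\alpha^3.$$
Combining this with (5) proves the lemma. ∎

The effect of a round becomes linear after a Legendre transform. For databases of $u$ individuals, define
$$G_W(\lambda)=\max_{0\le s\le1}\left(F_W(s)/u-\lambda s\right),\qquad\beta=(1-\alpha)^{-3}.$$

**Lemma 3.** *Let $(W,X,Z)$ have any joint distribution. For each value $w$, let $\mathcal K(\cdot|\cdot,w)$ be a product channel as in Lemma 2, with the same $\epsilon_j$ for all $w$. Let $\Delta$ be the deviation conditioned on $W$ and averaged. If $\xi$ is exponential with mean one, then for every $\lambda$,*
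$$\mathbb E\,G_{W,Z}\left(\lambda+\beta(t\xi+\rho/\alpha^3)\right)\le G_W(\lambda)+\beta\Delta/u .$$

*Proof.* Let $s_0$ attain the maximum in $G_W(\lambda)$. We claim that for all $s_2\in[0,1]$,
$$F_{W,Z}(s_2)/u\le G_W(\lambda)+\lambda s_2+\beta\left(\Delta/u+ts_0+\rho s_2/\alpha^3\right). \tag{7}$$
If $s_2\le s_0/(1-\alpha)$, this follows from Lemma 1 and from (4) conditioned on $W$.

Otherwise choose $s_1$ with $s_0/(1-\alpha)<s_1\le s_2$. Condition on $(W,V_{s_2})$ and regard the erased records as the database. The channels remain differentially private in these records. Apply Lemma 2 with $\sigma=s_0/s_2$ and $s=s_1/s_2$, and average over $(W,V_{s_2})$.

The number of erased records averages to $s_2u$, and the deviation averages to $\Delta$. A $\tau$-set inside an $s_2$-set is a $\tau s_2$-set. So the conditional profiles at $\tau$, without and with $Z$, average to $F_W(\tau s_2)$ and $F_{W,Z}(\tau s_2)$. We obtain
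$$F_{W,Z}(s_2)\le F_W(s_0)+(s_2-s_0)\frac{F_W(s_1)-F_W(s_0)}{s_1-s_0}+\frac{\Delta+ts_1u+\rho s_2u/\alpha^3}{(1-\alpha)^2}.$$
By the choice of $s_0$, the difference quotient is at most $\lambda u$. Letting $s_1$ decrease to $s_0/(1-\alpha)$ proves (7).

The function $G_W$ is convex and Lipschitz, and $G_W'(\lambda)=-s_0$ wherever the derivative exists. Maximizing over $s_2$ in (7) shows that, for almost every $\lambda$,
$$G_{W,Z}(\lambda+\beta\rho/\alpha^3)\le G_W(\lambda)-\beta t\,G_W'(\lambda)+\beta\Delta/u .$$
Replace $\lambda$ by $\lambda+\beta t\xi$ and take expectations. The lemma follows, because
$$\int_0^\infty e^{-y}(G_W-\beta tG_W')(\lambda+\beta ty)\,dy=\Big[-e^{-y}G_W(\lambda+\beta ty)\Big]_0^\infty=G_W(\lambda).\qquad∎$$

For a schedule and $\epsilon\le\alpha<1$, write
$$\Psi(\kappa)=\mathbb E\left((1-\alpha)^3\kappa-\rho/\alpha^3-S\right)_+.$$
This function is nondecreasing and 1-Lipschitz.

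**Lemma 4.** *Let $\mathcal K$ be a session and $Q$ a product distribution, and write $Q\mathcal K$ for the distribution $Q(x)\mathcal K(z|x)$. For every $P$ supported within the support of $Q\mathcal K$,*
$$\Psi\left(\frac1u\,\mathbb E_P\ln\frac{P(X|Z)}{Q(X)}\right)\le\frac1uD(P\|Q\mathcal K).$$

*Proof.* Let $G_i$ be the transform of the profile given the answers of the first $i$ rounds. Let $\Delta_i$ be the deviation of round $i$ given the earlier rounds. By the chain rule,
$$D(P\|Q\mathcal K)=D(P_X\|Q)+\sum_i\Delta_i.$$
Apply Lemma 3 to the rounds $r,r-1,\dots,1$, with independent variables $\xi_i$. This gives
$$\mathbb E\,G_r\left(\beta(S+\rho/\alpha^3)\right)\le G_0(0)+\beta\sum_i\Delta_i/u .$$
By Lemma 1, $G_0(0)=D(P_X\|Q)/u$. Taking $s=0$ and $s=1$ shows that $G_r(\lambda)\ge(F_Z(1)/u-\lambda)_+$. Dividing by $\beta\ge1$ gives the claim. ∎

**Proof of Theorem 1.** It suffices to treat the uniform prior. We use Theorem 5, whose proof below relies only on Lemma 4. Take $g(y,x)=\mathbf 1[y=x]$, so that $\kappa=\ln v$. Then $I_\infty(X;Z)\le u(\kappa-\Psi(\kappa))$. Finally,
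$$\Psi(\kappa)\ge\mathbb E(\kappa-S)_+-3\alpha\kappa-\rho/\alpha^3,\qquad \kappa-\mathbb E(\kappa-S)_+=\Lambda(\kappa).\qquad∎$$

**Proof of Theorem 3.** Apply Lemma 4 to the true joint distribution, with $Q$ the product of the marginals of the prior. The argument of $\Psi$ is $c+\ell$ and the right side is $c$. This is (1).

For (2), take $\alpha=1/2$ and $x=(\ell/8-8\rho)_+$. Then $\mathbb E(x-S)_+\le c$. The session is $t$-differentially private, so (4) with $s=1$ gives $\ell\le t$, and hence $x\le t/8$.

The expectation $\mathbb E(x-S)_+$ is convex and symmetric in $(t_1,\dots,t_r)$, so it is smallest when all $t_i=t/r$. Using the gamma density,
$$c\ge\int_0^x(x-y)\frac{(r/t)^ry^{r-1}e^{-ry/t}}{(r-1)!}\,dy\ge\frac{e^{-r/8}r^r}{(r+1)!}\cdot\frac{x^{r+1}}{t^r}.$$
The sequence $(r+1)!\,e^{r/8}/r^r$ starts at $2e^{1/8}<2.3$, and the ratio of consecutive terms is at most $\frac34e^{1/8}<1$. Hence $x^{r+1}\le2.3\,ct^r$. Since $8\sqrt{2.3}<13$, (2) follows. ∎

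We turn to the constructions. The first lemma answers one query, and the second assembles a session.

**Lemma 5.** *Fix $\epsilon,\delta>0$, $0<\theta<1$ and a polynomial $N$. The following holds for all large $u$. Let $C'\subseteq\mathcal X$ have pairwise distances greater than $2\delta u$. Let $f$ be a function on $C'$ that takes at most $N(u)e^{\theta\epsilon R}$ values in any ball of $\mathcal X$ of radius $R$, for every $R$. Then some $\epsilon$-differentially private channel on $\mathcal X$ returns $f(x)$ with probability at least $1-2/u$ for each $x\in C'$.*

*Proof.* If $C'$ is empty, always return a special symbol $\bot$. Otherwise, for each value $z$ of $f$, put
$$d_z(x)=\mathit{dist}(x,f^{-1}(z)),\qquad\pi_z(x)=\frac{ue^{-\epsilon d_z(x)}}{1+ue^{-\epsilon d_z(x)}}.$$
Both $\pi_z$ and $1-\pi_z$ change by a factor of at most $e^\epsilon$ between adjacent databases. Return $z$ with probability $(1-1/u)\pi_z(x)$, and return $\bot$ with the remaining probability. We must check that this remainder is positive and satisfies the privacy constraint.

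Fix $x$ and let $z^*$ minimize $d_z(x)$. Every other $z$ has $d_z(x)>\delta u$. Hence, uniformly in $x$,
$$\sum_{z\ne z^*}\pi_z(x)\le uN(u)\sum_{R>\delta u}e^{-(1-\theta)\epsilon R}=o(1/u).$$
With the same $z^*$, the sum is also $o(1/u)$ at any adjacent $x'$. At both databases the probability of $\bot$ is therefore
$$(1-1/u)(1-\pi_{z^*})+(1-o(1))/u .$$
For large $u$, each of the two terms is positive and changes by a factor of at most $e^\epsilon$. So the channel is well defined and private. On $C'$ it is correct with probability $(u-1)/(u+1)\ge1-2/u$. ∎

**Lemma 6.** *Fix a schedule, integers $q\ge2$ and $n\ge1$ with $q^n\le v$, and reals $b,\zeta>0$ and $0<\theta<1$. Put $a=\ln(1+(q-1)e^{-b})$. Let $\gamma_{i,l}\in[0,1]$, for $0\le i\le r$ and $1\le l\le n$, be nondecreasing in both indices, with $\gamma_{r,l}=1$ and*
$$b\sum_{l'\le l}(\gamma_{i,l'}-\gamma_{i-1,l'})\le\theta\,t_i\,\gamma_{i-1,l}\qquad(i,l\ge1). \tag{8}$$
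*Let $\mathit{Val}_0\subseteq\mathit{Val}$ have $q^n$ elements. For all large $u$, some session exposes a set $C\subseteq\mathit{Val}_0^u$ with*
$$\frac{\ln|C|}u\ge n\ln q-\sum_l(a+b\gamma_{0,l})-\zeta .$$

*Proof.* Identify $\mathit{Val}_0$ with $[q]^n$, and map every other value to a fixed element of $\mathit{Val}_0$. This does not increase distances. Each database $x$ then has layers $x_1,\dots,x_n\in[q]^u$.

*The hash function.* A ball of radius $\gamma u$ in $[q]^u$ has at most
$$e^{b\gamma u}(1+(q-1)e^{-b})^u=e^{u(a+b\gamma)}$$
points. Put $m_{i,l}=\lceil u(a+b\gamma_{i,l})/\ln2\rceil$, and give each point of $[q]^u$ an independent uniform hash of $m_{r,n}$ bits.

In a given ball of radius $\gamma_{i,l}u$, the number of points with a given hash prefix of length $m_{i,l}$ is binomial with mean at most one. It reaches $u$ with probability at most $1/u!$. There are only $e^{O(u)}$ choices of $i$, $l$, ball and prefix. So for large $u$ we can fix a hash function with the following property:

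(∗) For all $i$ and $l$, a ball of radius $\gamma_{i,l}u$ contains at most $u$ points with any given hash prefix of length $m_{i,l}$.

*The set $C$.* The *$i$-th label* of a database is the list, over all layers $l$, of the first $m_{i,l}$ hash bits of $x_l$. Some $0$-th label is shared by at least $q^{nu}2^{-\sum_lm_{0,l}}$ elements of $\mathit{Val}_0^u$. From these, choose $C$ greedily so that its elements have distinct $r$-th labels and pairwise distances greater than $2\delta u$.

Each choice excludes a ball of radius $2\delta u$ and, by (∗) with $\gamma_{r,l}=1$, at most $u^n$ further databases. If $\delta>0$ is small enough, the ball has at most $e^{\zeta u/2}$ points. This gives the stated size for large $u$.

*The session.* Round $i$ is to reveal hash bits $m_{i-1,l}+1,\dots,m_{i,l}$ of every layer $l$. Divide these bits among the queries of the round in proportion to the $\epsilon_{ij}$. From layer $l$, query $j$ receives at most
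$$\frac{\epsilon_{ij}}{t_i}\cdot\frac{ub(\gamma_{i,l}-\gamma_{i-1,l})}{\ln2}+2$$
bits. Let $f$ be the function that returns the bits assigned to this query. Given any earlier answers, let $C'$ be the set of elements of $C$ for which those answers are correct. All elements of $C'$ have the same $(i-1)$-th label.

Consider the elements of $C'$ in a ball of radius $R$. By (∗), each layer with $\gamma_{i-1,l}u\ge R$ takes at most $u$ values on them. The other layers, if any, form an initial segment $l\le l^*$. By (8), the bits that $f$ reads from these layers take at most
$$4^n\exp(\theta\epsilon_{ij}\gamma_{i-1,l^*}u)\le4^ne^{\theta\epsilon_{ij}R}$$
values. So $f$ takes at most $(4u)^ne^{\theta\epsilon_{ij}R}$ values in the ball, and Lemma 5 supplies the mechanism for this query.

For an input in $C$, all $k$ answers are correct with probability at least $1-2k/u$. They then determine the $r$-th label, which identifies the input. ∎

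**Proof of Theorem 2.** If $\kappa\le8$, then $\Lambda(\kappa)\le\kappa\le2\kappa^{2/3}$ and a singleton suffices. Otherwise put
$$q=\lceil e^{\kappa^{1/3}}\rceil,\qquad b=\ln q,\qquad n=\lfloor\kappa/b\rfloor.$$
Then $\kappa^{1/3}\le b\le1.07\kappa^{1/3}$, $n\ge1$, $q^n\le e^\kappa$, and $a\le\ln2$ in Lemma 6.

Let $\mu_i=\theta t_i/b$. Given $\xi_1,\dots,\xi_r$, let the $N_i$ be independent Poisson variables with means $\mu_i\xi_i$. Unconditionally, the $N_i$ are independent and geometric on $\{0,1,\dots\}$, with means $\mu_i$. Define
$$\gamma_{i,l}=\Pr[N_{i+1}+\dots+N_r<l].$$
These numbers are nondecreasing in both indices, $\gamma_{i,0}=0$, and $\gamma_{r,l}=1$ for $l\ge1$. Since $N_i$ is memoryless,
$$\gamma_{i-1,l}=\frac1{1+\mu_i}\gamma_{i,l}+\frac{\mu_i}{1+\mu_i}\gamma_{i-1,l-1}.$$
Equivalently, $\gamma_{i,l}-\gamma_{i-1,l}=\mu_i(\gamma_{i-1,l}-\gamma_{i-1,l-1})$. Summing over the layers gives (8) with equality. With $N=\sum_iN_i$, Lemma 6 yields
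$$\ln|C|/u\ge b\sum_{l=1}^n\Pr[N\ge l]-n\ln2-\zeta=\mathbb E\min\{nb,bN\}-n\ln2-\zeta .$$

Given $S$, the variable $N$ is Poisson with mean $\theta S/b$. It stochastically dominates a Poisson variable $N'$ of mean $x/b$, where $x=\min\{nb,\theta S\}$. Thus
$$\mathbb E[\min\{nb,bN\}\mid S]\ge\mathbb E[\min\{x,bN'\}\mid S]=x-\tfrac12\mathbb E\big[|bN'-x|\ \big|\ S\big]\ge x-\tfrac12\sqrt{b\kappa}.$$
Also $\mathbb Ex\ge\theta\Lambda(\kappa)-b$. For $\kappa>8$,
$$b+\tfrac12\sqrt{b\kappa}+n\ln2\le(0.54+0.52+0.70)\,\kappa^{2/3}<2\kappa^{2/3}.$$
Taking $\theta$ close to one and $\zeta$ small completes the proof. ∎

**Proof of Corollary 1.** Put $d=\ln v$. For the lower bound, apply Theorem 2 with $\kappa=d$ and take the uniform prior on $C$. Then $I_\infty(X;Z)\ge\ln|C|+\ln(1-2k/u)$.

For the upper bound, we always have $L_u\le d$, so we may assume $\epsilon<1$. If $t\le\epsilon^{-1/8}d$, use Theorem 1 with $\alpha=\epsilon^{1/4}$. Otherwise
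$$d-\Lambda(d)=\mathbb E(d-S)_+\le d\,\mathbb Ee^{-S/d}=\frac d{\prod_i(1+t_i/d)}\le\frac{d^2}t\le\epsilon^{1/8}d.\qquad∎$$

**Proof of Proposition 1.** Let $S$ and $\Lambda$ refer to the unscaled budgets $t_i$. The function $\Phi(\kappa)=\mathbb E(\kappa-S)_+=\kappa-\Lambda(\kappa)$ is a continuous increasing bijection of $[0,\infty)$. So $\ell^*=\Lambda(\Phi^{-1}(c))$ is the unique solution.

For the upper bound, let $\mathit{TC}(X)=Mc'u$ with $c'\le c$, and let $I(X;Z)=M\ell u$. Then $\ell\le t$. Inequality (1) with $\alpha=\epsilon^{1/4}$ gives $(1-\alpha)^3(c'+\ell)-\alpha t\le\Phi^{-1}(c')$. Therefore
$$\ell\le\Lambda(\Phi^{-1}(c'))+\alpha(3c+4t)\le\ell^*+\epsilon^{1/4}(3c+4t).$$

For the lower bound, choose $0<\kappa<\Phi^{-1}(c)$ with $\Lambda(\kappa)>\ell^*-\delta/2$. Apply Theorem 2 to the scaled schedule with parameter $M\kappa$, and take the uniform prior on $C$. For large $M$,
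$$\mathit{TC}(X)/u\le M\kappa-\ln|C|/u\le M\Phi(\kappa)+2(M\kappa)^{2/3}\le Mc .$$
By Fano's inequality, $I(X;Z)\ge\ln|C|-o(u)$. This exceeds $Mu(\ell^*-\delta)$ when $M$, and then $u$, are large. ∎

**Proof of Theorem 4.** For the first part, take the uniform prior on the exposed set. Its total correlation is at most $cu$, and Fano's inequality gives $\ell\ge\frac12\ln v-o(1)$. By (2),
$$\tfrac14\ln v\le13\,c^{1/(r+1)}t^{r/(r+1)},$$
which is the claim.

For the second part, apply Lemma 6 with $n=1$, $q=v$, $\zeta=c/3$ and the given $b$. Then $a\le c/3$. Put $\gamma=c/(3b)<1$ and $\gamma_{i,1}=\gamma^{1-i/r}$. Condition (8) holds with $\theta=1-\gamma^{1/r}$, because $t_i\ge b\gamma^{-1/r}$. The exposed set satisfies $\ln|C|/u\ge\ln v-a-b\gamma-\zeta\ge\ln v-c$. ∎

#### Utility

**Proof of Theorem 5.** Let $y_z$ be an optimal guess after seeing $z$. Define the distribution
$$P(x,z)=Q(x)\mathcal K(z|x)g(y_z,x)/\mathcal U,$$
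and put
$$\eta=-\frac1u\mathbb E_P\ln g(y_Z,X)\ge0,\qquad\kappa'=\frac1u\mathbb E_P\ln\frac{P(X|Z)}{Q(X)}.$$
Then $D(P\|Q\mathcal K)=-u\eta-\ln\mathcal U$. For each $z$ of positive probability under $P$, the Donsker–Varadhan inequality gives
$$\mathbb E_P[\ln g(y_z,X)\mid Z=z]\le D(P(\cdot|z)\|Q)+\ln\mathcal U_0.$$
Averaging over $z$ shows that $\kappa\le\kappa'+\eta$. By Lemma 4, and because $\Psi$ is nondecreasing and 1-Lipschitz,
$$-\frac1u\ln\mathcal U\ge\Psi(\kappa')+\eta\ge\Psi(\kappa'+\eta)\ge\Psi(\kappa).\qquad∎$$

**Proof of Proposition 2.** Take $\mathit{Val}_0$, $C$ and the session from Theorem 2. Let $Q$ be uniform on $\mathit{Val}_0^u$, and let
$$g(y,x)=e^{-\kappa u}|\mathit{Val}_0|^u\,\mathbf 1[y=x]\in[0,1].$$
Then $\mathcal U_0=e^{-\kappa u}$. Since the session exposes $C$, we have $\mathcal U\ge(1-2k/u)\,e^{-\kappa u}|C|$. The bound on $|C|$ and the identity $\kappa-\Lambda(\kappa)=\mathbb E(\kappa-S)_+$ give the result. ∎
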